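\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BETA}{\boldsymbol{\beta}}
\newcommand{\ALPHA}{\boldsymbol{\alpha}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Moments of Uniform Random Multigraphs from a Single Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Chodrow's approximation to the expected adjacency matrix of a uniformly random multigraph with prescribed degrees.
It expresses the expected multiplicity of a pair $ij$ as the odds of $\beta_i\beta_j/\sum_\ell\beta_\ell$, where $\beta_i$ is the expected number of distinct neighbors of node $i$.
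The original error bound is assembled from two approximate stationarity equations of a Markov chain.
We derive it instead from one exact identity, proved by exchanging two edges, and one covariance inequality.
The published statement needs repair: its regularity constants are defined at the wrong degree sequences, and its error term has lost a factor.
We prove the repaired statement and show by example that the lost factor cannot be omitted.
We also give a short proof that the associated estimator is unique, on a larger domain than before.
\end{abstract}

\section{Introduction}

Records of repeated interactions are naturally stored as multigraphs.
To judge whether two agents interact unusually often, an analyst can compare their count with its mean over all multigraphs having the observed degrees.
This raises the question of how that mean depends on the degrees.

We begin with notation.
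Let $\G_\dd$ be the set of loopless multigraphs on nodes $1,\ldots,n$ with degree sequence $\dd$, a multigraph being identified with its matrix of multiplicities $w_{ij}$.
We assume that $\dd\neq\mathbf 0$ and $\G_\dd\neq\emptyset$, and draw $G$ uniformly from $\G_\dd$.
Collapsing parallel edges produces a simple graph, whose adjacency indicators, degrees, and number of edges are
\[
x_{ij}\triangleq\mathbf 1(w_{ij}\ge1),\qquad b_i\triangleq\sum_j x_{ij},\qquad y\triangleq\frac12\sum_i b_i .
\]
The expectations of $w_{ij},x_{ij},b_i,y$ are written $\omega_{ij},\chi_{ij},\beta_i,\psi$, and $\sigma_{ij}$ is the standard deviation of $w_{ij}$.

One approach to $\omega_{ij}$ is enumeration.
Greenhill and McKay \cite{GM} count multigraphs asymptotically when the maximum degree is $o\bigl((\sum_i d_i)^{1/3}\bigr)$.
A second is to fix the degrees only in expectation.
The maximum-entropy model then has independent geometric multiplicities, and is studied by Hillar and Wibisono \cite{HW}; Barvinok \cite{Barvinok} relates the bipartite version to uniform contingency tables.

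Chodrow \cite{Chodrow} treats the uniform model for arbitrary $\dd$.
His main result, Theorem~3.8 of \cite{Chodrow}, bounds the error in the second of the approximations
\begin{equation}\label{eq:approx}
\chi_{ij}\approx f_{ij}(\BETA)\triangleq\frac{\beta_i\beta_j}{\sum_\ell\beta_\ell},
\qquad
\omega_{ij}\approx\frac{f_{ij}(\BETA)}{1-f_{ij}(\BETA)}
\qquad(i\ne j).
\end{equation}
The proof starts from the theorem of Fosdick et al.\ \cite{FLNU} that a certain edge-swap chain has the uniform stationary law.
It estimates the flows of edges into and out of $ij$, and balances them to obtain the first approximation (his Theorem~3.7).
It then expands the stationarity equation for $w_{ij}^2$, reuses the flow estimates, and eliminates $\chi_{ij}$ by means of the first approximation.
We know of no other proof.

In this article, we replace these steps with the identity
\begin{equation}\label{eq:key}
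\E[w_{ij}\,x_{k\ell}]=\E[(w_{ij}+1)\,x_{ik}\,x_{j\ell}]\qquad(i,j,k,\ell\text{ distinct}).
\end{equation}
Summed over $k$ and $\ell$, it reads $2\psi\,\omega_{ij}\approx(\omega_{ij}+1)\beta_i\beta_j$, which is already the desired formula.
No Markov chain, flow estimate, or approximation of $\chi_{ij}$ is needed.
What remains is to factor the expectations.
For this we keep Chodrow's ideas of conditioning on a few edges and applying Cauchy--Schwarz, condensing his Theorem~3.4 and Lemma~3.5 into a single inequality.
All proofs below are self-contained.

Our statement differs from the one printed in \cite{Chodrow} in two respects.
First, we measure the regularity constants at sequences below $\dd$, where the original proof uses them, rather than above $\dd$, where they were defined (Section~\ref{sec:regularity}).
Second, we restore normalizations dropped in the original calculation (Section~\ref{sec:comparison}).

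\subsection{Outline}
Section~\ref{sec:switching} proves the switching identity, and Section~\ref{sec:moments} deduces the error bounds.
The proof of the main result, Theorem~\ref{thm:W}, uses only Lemmas~\ref{lm:switch} and~\ref{lm:cov}.
Section~\ref{sec:unique} treats uniqueness of the estimator of $\BETA$.
Section~\ref{sec:examples} gives two examples that mark the limits of these results, and Section~\ref{sec:discussion} lists remaining questions.

\section{Switchings on Multigraphs with Fixed Degree Sequences}\label{sec:switching}

The operation behind \eqref{eq:key} is the classical two-edge switching, used by McKay \cite{McKay} to estimate subgraph probabilities; it is also the move of the chain in \cite{FLNU}.
On simple graphs a switching is blocked when one of the new edges is already present.
On multigraphs there is no such obstruction, and the count is exact.

Fix $i\neq j$ and write $w,x,\omega,\chi,\sigma,f$ for $w_{ij},x_{ij},\omega_{ij},\chi_{ij},\sigma_{ij},f_{ij}(\BETA)$.
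Let
\[
s\triangleq b_i+b_j-x,\qquad c\triangleq\sum_k x_{ik}x_{jk},\qquad \mu\triangleq\min\{\beta_i,\beta_j\}.
\]
Thus $s$ counts the collapsed edges that meet $\{i,j\}$, and $c$ counts the common neighbors of $i$ and $j$.
Since $0\le c\le\min\{b_i,b_j\}$, we have $\E[c]\le\mu$.

\begin{lm}[Switching]\label{lm:switch}
For every $g:\mathbb Z_{\ge0}\to\mathbb R$ with $g(0)=0$,
\begin{equation}\label{eq:switch}
\E\bigl[g(w)\,(2y-2s)\bigr]=\E\bigl[g(w+1)\,(b_ib_j-xs-c)\bigr].
\end{equation}
\end{lm}
\begin{proof}
Let $k,\ell$ be distinct nodes outside $\{i,j\}$.
Replace one copy each of $ik$ and $j\ell$ by one copy each of $ij$ and $k\ell$.
This is a bijection from $\{G\in\G_\dd:x_{ik}x_{j\ell}=1\}$ to $\{G\in\G_\dd:x_{ij}x_{k\ell}=1\}$, and it raises $w$ by one.
Since $g(0)=0$, it follows that $\E[g(w)x_{k\ell}]=\E[g(w+1)x_{ik}x_{j\ell}]$.
Now sum over all such ordered pairs $(k,\ell)$, using
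\[
\sum x_{k\ell}=2y-2s,\qquad \sum x_{ik}x_{j\ell}=(b_i-x)(b_j-x)-c=b_ib_j-xs-c.\qedhere
\]
\end{proof}

With the two brackets replaced by constants, \eqref{eq:switch} is the characterization of the geometric law used in Stein's method \cite{Pekoz}.
Johnson \cite{Johnson} develops the connection between switchings and Stein's method for Poisson approximation.

\section{A Bijective Approach to Model Moments}\label{sec:moments}

\subsection{Regularity and Covariances}\label{sec:regularity}

As in \cite{Chodrow}, errors are expressed through the sensitivity of $\BETA$ and $\psi$ to the degree sequence.
For a set $K$ of pairs of distinct nodes, let $\dd_K$ be its degree sequence.
Call $K$ \emph{admissible} if some member of $\G_\dd$ contains it.

\begin{dfn}[Regularity Constants]\label{dfn:uv}
Let $u_*$ and $v_*$ be the least numbers in $[1,\infty)$ such that, for all admissible $K$,
\begin{align*}
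\|\BETA(\dd-\dd_K)-\BETA(\dd)\|_\infty&\le|K|\,u_* &&\text{if }|K|\le3,\\
|\psi(\dd-\dd_K)-\psi(\dd)|&\le v_* &&\text{if }|K|=1.
\end{align*}
\end{dfn}

This imposes no hypothesis on $\dd$.
In \cite{Chodrow}, the constants $u_*(\dd)$ and $v_*(\dd)$ are defined by one-edge increments at or above $\dd$.
However, the proof of Theorem~3.4 there ends by substituting $\dd-\dd_K$ for $\dd$, so the constants that it uses are $u_*(\dd-\dd_K)$ and $v_*(\dd-\dd_K)$.
By telescoping, ours are no larger than the maxima of these over $K$.
In particular, any uniform bound on Chodrow's constants also bounds ours.
We make no claim for constants that involve only sequences at or above $\dd$.

\begin{lm}[Covariances]\label{lm:cov}
Let $z$ be a sum of products of at most $q\le3$ of the indicators $x_{k\ell}$.
Then $|\cov(z,b_k)|\le2qu_*\E[z]$ for every $k$.
If $q=1$, then also $|\cov(z,y)|\le2v_*\E[z]$.
\end{lm}
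\begin{proof}
By linearity we may take $z=\mathbf 1(K\subseteq G)$, with $K$ admissible and $|K|\le q$.
Given $z=1$, deleting one copy of each edge of $K$ leaves a uniform member of $\G_{\dd-\dd_K}$, and changes $b_k$ by at most $q$.
Hence
\[
\bigl|\E[b_k\mid z=1]-\beta_k\bigr|\le q+qu_*\le2qu_*.
\]
Multiplying by $\E[z]$ gives the first claim. The same argument applies to $y$.
\end{proof}

Taking $z$ to be a collapsed degree or $y$ gives
\begin{equation}\label{eq:var}
\var(b_k)\le2u_*\beta_k,\qquad \var(y)\le2v_*\psi,\qquad|\cov(b_i,b_j)|\le2u_*\mu.
\end{equation}
For the product $b_ib_j$, put $M=\E[b_ib_j]$ and
\[
M_-\triangleq\beta_i\beta_j-2u_*\mu,\qquad M_+\triangleq(\beta_i+6u_*)(\beta_j+6u_*),\qquad \rho\triangleq\sqrt{M_+^2-M_-^2}.
\]
The lemma with $z=b_i^2b_j$ and then $z=b_ib_j$ gives $\E[b_i^2b_j^2]\le M_+M$.
By \eqref{eq:var}, we have $M_-\le M\le M_-+4u_*\mu\le M_-+M_+$.
Therefore
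\begin{equation}\label{eq:rho}
\var(b_ib_j)\le M(M_+-M)\le(M_++M_-)(M_+-M_-)=\rho^2.
\end{equation}

\subsection{First Moments of $\mathbf X$ and $\mathbf W$}

Each approximation in \eqref{eq:approx} corresponds to one choice of $g$, and neither proof depends on the other.
The error terms are
\begin{align}
\epsilon&\triangleq\frac{2\chi(\beta_i+\beta_j+3u_*+2v_*+2)+(2u_*+1)\mu}{2\psi},\label{eq:eps}\\
\epsilon'&\triangleq2u_*\omega\mu+\sigma\rho+\sigma\sqrt{2v_*\psi}+\omega(\beta_i+\beta_j)+\sigma\sqrt{2u_*}\bigl(\sqrt{\beta_i}+\sqrt{\beta_j}\bigr).\label{eq:epsprime}
\end{align}

\begin{thm}[Expectations of $\mathbf X$]\label{thm:X}
We have $|\chi-f|\le\epsilon$.
\end{thm}
\begin{proof}
With $g(t)=\min\{t,1\}$, Lemma~\ref{lm:switch} reads $\E[2xy-b_ib_j]=\E[xs-c]$.
Thus
\[
2\psi(\chi-f)=\cov(b_i,b_j)-2\cov(x,y)+\E[xs]-\E[c].
\]
By Lemma~\ref{lm:cov}, the four terms are at most $2u_*\mu$, $4v_*\chi$, $\chi(\beta_i+\beta_j+4u_*)$, and $\mu$ in absolute value.
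These sum to at most $2\psi\epsilon$.
\end{proof}

\begin{thm}[Expectations of $\mathbf W$]\label{thm:W}
If $f<1$, then
\[
\left|\omega-\frac{f}{1-f}\right|\le\frac{2\epsilon'+(2u_*+1)\mu}{2\psi(1-f)}\le\frac1{1-f}\left(\frac{\epsilon'}{\psi}+\epsilon\right).
\]
\end{thm}
\begin{proof}
We must bound
\[
T\triangleq2\psi(1-f)\Bigl(\omega-\frac f{1-f}\Bigr)=2\psi\omega-(\omega+1)\beta_i\beta_j.
\]
With $g(t)=t$, Lemma~\ref{lm:switch} reads $\E[2wy-(w+1)b_ib_j]=\E[r]$, where $r=(w-x)s-(w+1)c$; here we have used $wx=w$.
Thus
\begin{equation}\label{eq:exact}
T=\cov(w,b_ib_j)-2\cov(w,y)+(\omega+1)\cov(b_i,b_j)+\E[r].
\end{equation}
By Cauchy--Schwarz, \eqref{eq:var}, and \eqref{eq:rho}, the first three terms are at most $\sigma\rho$, $2\sigma\sqrt{2v_*\psi}$, and $2u_*(\omega+1)\mu$ in absolute value.
The remainder $r$ is a difference of two numbers in $[0,\,w(b_i+b_j)+c]$.
So, by Cauchy--Schwarz again,
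\[
|\E[r]|\le\E[w(b_i+b_j)]+\E[c]\le\omega(\beta_i+\beta_j)+\sigma\sqrt{2u_*}\bigl(\sqrt{\beta_i}+\sqrt{\beta_j}\bigr)+\mu.
\]
Adding the four bounds gives $|T|\le\epsilon'+\sigma\sqrt{2v_*\psi}+(2u_*+1)\mu\le2\epsilon'+(2u_*+1)\mu$.
Finally, $(2u_*+1)\mu\le2\psi\epsilon$.
\end{proof}

\subsection{Comparison with the Published Bounds}\label{sec:comparison}

The bound in Theorem~\ref{thm:X} is that of \cite[Theorem~3.7]{Chodrow}.
The bound printed in \cite[Theorem~3.8]{Chodrow} is
\begin{equation}\label{eq:printed}
\left|\omega-\frac f{1-f}\right|\le\frac1{1-f}\left(\frac{2\tilde\epsilon+\epsilon}{2\psi}+\frac\epsilon2\right),
\end{equation}
where $\tilde\epsilon$ is \eqref{eq:epsprime} with its first two terms divided by $\omega\beta_i\beta_j$.
This reflects two slips of normalization in Appendix~A of \cite{Chodrow}.
\begin{enumerate}
\item[(a)] Those two terms are derived as the relative error in $\E[wb_ib_j]\approx\omega\beta_i\beta_j$, and are then used as the absolute error. Restoring the factor turns $\tilde\epsilon$ into $\epsilon'$.
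\item[(b)] The $\epsilon$ in the numerator stands for the sum of the two flow errors, which is $2\psi\epsilon$.
\end{enumerate}
With both restored, the bound is $(1-f)^{-1}(\epsilon'/\psi+3\epsilon/2)$, and Theorem~\ref{thm:W} improves on it.

Repair (a) cannot be omitted, since \eqref{eq:printed} is false (Section~\ref{sec:hubs}).
Slip (b) turns out to be harmless.

\begin{prop}\label{prop:printed}
If $f<1$, then \eqref{eq:printed} holds with $\epsilon'$ in place of $\tilde\epsilon$.
\end{prop}

This sharpening of one constant goes beyond what the argument of \cite{Chodrow} yields, and we do not use it.
A proof is included in Appendix~\ref{sec:appendix} for readers who wish to match the printed coefficients.

\section{Estimation of $\BETA$}\label{sec:unique}

In practice $\BETA$ is unknown.
Since $\sum_j\omega_{ij}=d_i$, Chodrow estimates it by solving
\begin{equation}\label{eq:system}
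\sum_{j\ne i}\frac{f_{ij}(\BETA)}{1-f_{ij}(\BETA)}=d_i,\qquad i=1,\ldots,n.
\end{equation}
His uniqueness theorem \cite[Section~4.1]{Chodrow} concerns $n\ge5$ and vectors with $1\le\beta_i\le n-1$ and $\max_i\beta_i^2\le\sum_\ell\beta_\ell-\delta$, where $\delta>0$.
Its proof combines a spectral bound on the Jacobian with the Mountain Pass Theorem.
All such vectors satisfy $f_{ij}(\BETA)<1$, and this condition alone suffices.

\begin{thm}\label{thm:unique}
If $n\ge3$, then \eqref{eq:system} has at most one solution $\BETA\in(0,\infty)^n$ such that $f_{ij}(\BETA)<1$ for all $i\neq j$.
\end{thm}
\begin{proof}
Let $\ALPHA$ and $\BETA$ be two such solutions, with coordinate sums $A$ and $B$. Put
\[
\theta_i=\log\frac{\alpha_i}{\sqrt A}-\log\frac{\beta_i}{\sqrt B},\qquad
a_{ij}=\frac{f_{ij}(\ALPHA)}{1-f_{ij}(\ALPHA)}-\frac{f_{ij}(\BETA)}{1-f_{ij}(\BETA)}.
\]
Then $a_{ij}$ has the same sign as $\theta_i+\theta_j=\log f_{ij}(\ALPHA)-\log f_{ij}(\BETA)$, and the two vanish together.
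By \eqref{eq:system},
\[
\sum_{i<j}a_{ij}(\theta_i+\theta_j)=\sum_i\theta_i\sum_{j\ne i}a_{ij}=0.
\]
Hence $\theta_i+\theta_j=0$ for all $i\ne j$.
As $n\ge3$, every $\theta_i$ is zero, so $\ALPHA/\sqrt A=\BETA/\sqrt B$.
Summing coordinates gives $\sqrt A=\sqrt B$, and therefore $\ALPHA=\BETA$.
\end{proof}

The principle here is not new.
In the variables $-\log(\beta_i/\sqrt B)$, the system \eqref{eq:system} is the likelihood equation of the geometric model, whose solution is unique by exponential family theory \cite[Proposition~2.1]{HW}.
We have supplied the change of variables and written out the usual monotonicity argument.

\section{Examples}\label{sec:examples}

\subsection{Two Hubs and Many Leaves}\label{sec:hubs}

Let $D\to\infty$ through even integers, and let $\dd=(D,D,1,\ldots,1)$ have $D^2$ leaves.
Janson \cite[Example~3.7]{Janson} uses sequences of this shape for a different purpose.
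We show that \eqref{eq:printed} fails for $(i,j)=(1,2)$.

Consider, slightly more generally, hub degrees $D_1,D_2\in[D-3,D]$ and $L\in[D^2-6,D^2]$ leaves, with even degree sum.
Up to isolated nodes, this covers every sequence in Definition~\ref{dfn:uv}.
If $w=t$, then the hubs are joined to $D_1-t$ and $D_2-t$ leaves, and the other leaves form $h=(L-D_1-D_2)/2+t$ pairs.
The number $N_t$ of such multigraphs satisfies
\[
N_t=\frac{L!}{(D_1-t)!\,(D_2-t)!\,2^h\,h!},\qquad
\frac{N_{t+1}}{N_t}=\frac{(D_1-t)(D_2-t)}{L-D_1-D_2+2t+2}.
\]
For an absolute constant $C$, the ratio is at most $\exp((C-2t)/D)$ throughout $0\le t\le\min\{D_1,D_2\}$.
It equals $\exp((O(1)-2t)/D)$ when $t=O(\sqrt D)$.
So $N_t/N_0=\exp(-t^2/D+o(1))$ in the latter range, and dominated convergence gives
\[
\frac{\omega}{\sqrt D}\to\frac{\int_0^\infty\xi e^{-\xi^2}\,d\xi}{\int_0^\infty e^{-\xi^2}\,d\xi}=\frac1{\sqrt\pi},\qquad \sigma=O(\sqrt D).
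\]
Only the pair of hubs can carry parallel edges.
Hence each $b_k$, and $y$, differs from its uncollapsed value by $0$ or $w-x$, and so $u_*,v_*=O(\sqrt D)$.

For $\dd$ itself, $\beta_1=\beta_2=D-\omega+\chi$ and $2\psi=D^2+O(D)$.
Thus $2\psi-\beta_1\beta_2\sim2D\omega$, so that $f<1$ for large $D$ and
\[
\frac f{1-f}\sim\frac D{2\omega}\sim\frac\pi2\,\omega .
\]
The left side of \eqref{eq:printed} therefore has order $\sqrt D$.
On the right, $(1-f)^{-1}=O(\sqrt D)$, while $\tilde\epsilon=o(D^2)$ and $\epsilon=o(1)$ whenever $u_*,v_*=o(D)$.
The right side is then $o(\sqrt D)$.
So \eqref{eq:printed} fails for the constants of Definition~\ref{dfn:uv}.
It fails equally for any other constants of size $o(\sqrt n)$, including the values $u_*=v_*=1$ conjectured in \cite{Chodrow}.

\subsection{A Regular Sequence with Two Solutions}

Chodrow asks whether uniqueness for \eqref{eq:system} extends to the entire positive orthant.
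It does not; compare \cite[Remark~2.3]{HW}.
Take $n=8$ and $\dd=(3,\ldots,3)$.
The constant vector with entries $12/5$ is a solution, since every summand equals $3/7$.
So is $(6,6,2,2,2,2,2,2)$, whose two kinds of equation read $-3+6\cdot1=3$ and $2\cdot1+5\cdot\frac15=3$.
The condition $f_{ij}(\BETA)<1$ in Theorem~\ref{thm:unique} therefore cannot be dropped, even among vectors with $1\le\beta_i\le n-1$.

\section{Discussion}\label{sec:discussion}

The odds in \eqref{eq:approx} arise because a switching raises $w_{ij}$ by exactly one.
The resulting formula \eqref{eq:exact} holds for every degree sequence and contains no regularity constants, so any better covariance estimate improves the error bound directly.
Other choices of $g$ in Lemma~\ref{lm:switch} give exact relations for the tails and higher moments of $w_{ij}$.

Two questions remain.
The first is whether $u_*$ and $v_*$ are bounded by an absolute constant.
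The value $1$ proposed in \cite[Conjecture~3.3]{Chodrow} is too small for $v_*$, since $\psi(2,2,0,0)=1$ and $\psi(2,2,1,1)=8/3$.
The second is to describe the sequences for which \eqref{eq:approx} is asymptotically exact.
Section~\ref{sec:hubs} shows that large values of $\beta_i$ and $\beta_j$ are not enough.

\begin{thebibliography}{9}
\bibitem{Barvinok} A.~Barvinok, \emph{What does a random contingency table look like?}, Combin. Probab. Comput., 19 (2010), pp.~517--539.
\bibitem{Chodrow} P.~S. Chodrow, \emph{Moments of uniform random multigraphs with fixed degree sequences}, arXiv:1909.09037. Statements and numbering refer to the version dated February 2020.
\bibitem{FLNU} B.~K. Fosdick, D.~B. Larremore, J.~Nishimura, and J.~Ugander, \emph{Configuring random graph models with fixed degree sequences}, SIAM Rev., 60 (2018), pp.~315--355.
\bibitem{GM} C.~Greenhill and B.~D. McKay, \emph{Asymptotic enumeration of sparse multigraphs with given degrees}, arXiv:1303.4218.
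\bibitem{HW} C.~J. Hillar and A.~Wibisono, \emph{Maximum entropy distributions on graphs}, arXiv:1301.3321.
\bibitem{Janson} S.~Janson, \emph{Random graphs with given vertex degrees and switchings}, arXiv:1901.09744.
\bibitem{Johnson} T.~Johnson, \emph{Exchangeable pairs, switchings, and random regular graphs}, arXiv:1112.0704.
\bibitem{McKay} B.~D. McKay, \emph{Subgraphs of random graphs with specified degrees}, Congr. Numer., 33 (1981), pp.~213--223.
\bibitem{Pekoz} E.~A. Pek\"oz, \emph{Stein's method for geometric approximation}, J. Appl. Probab., 33 (1996), pp.~707--713.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:printed}}\label{sec:appendix}

It suffices to show that $|T|\le2\epsilon'+\psi\epsilon$.
Say $\mu=\beta_i\le\beta_j$.
If $\beta_i=0$, then $T=0$, so we may assume that $b_i,b_j\ge1$ always.
Deleting an edge $ik$ affects $b_j$ only if $k=j$.
The proof of Lemma~\ref{lm:cov} therefore gives
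\[
|\cov(b_i,b_j)|\le u_*\mu+\chi,\qquad \E[x(y-1)]\le\chi(\psi+v_*).
\]
With the first of these, the proof of Theorem~\ref{thm:W} gives $|T|\le\epsilon'+\sigma\sqrt{2v_*\psi}+\chi+(u_*+1)\mu$.
Since $\omega\ge\chi$, it follows that
\[
2\epsilon'+\psi\epsilon-|T|\ge\sigma\rho+6\chi\mu-\mu/2.
\]
When $T\ge0$ we gain a further $\mu$, because $r\le w(b_i+b_j)$.
So we may assume that $T<0$, $\chi<1/12$, and $\sigma\rho<\mu/2$.

Since $x$ is a $1$-Lipschitz function of $w$, we have $\sigma^2\ge\var(x)\ge\frac{11}{12}\chi$.
Also $\rho^2=(M_+-M_-)(M_++M_-)\ge24\mu\beta_i\beta_j$.
Hence $\chi\beta_i\beta_j\le\sigma^2\rho^2/(22\mu)\le\sigma\rho$.
Let $P=(b_i-x)(b_j-x)-c\ge0$ and $p=\E[P]$.

Suppose that $p<1/3$.
When $x=0$ we have $P\ge b_i(b_j-1)\ge b_j-1$, so $b_j\le1+P+xb_j$ always.
Thus $\beta_j\le\frac43+\chi(\beta_j+2u_*)$.
As $f<1$,
\[
-T\le\beta_i\beta_j\le\tfrac43\mu+\sigma\rho+2u_*\chi\mu\le2\epsilon'+\psi\epsilon.
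\]

Suppose instead that $p\ge1/3$.
Lemma~\ref{lm:switch} with $g(t)=\min\{t,1\}$ gives
\[
p=2\E[x(y-s)]\le2\chi(\psi+v_*)\le4\chi v_*\psi.
\]
Since $c(c-1)\le P$, Jensen's inequality yields
\[
\E[c]\le\tfrac12+\sqrt{p+\tfrac14}\le\tfrac12+\sqrt{7p/4}\le\tfrac12\mu+2\sigma\sqrt{2v_*\psi}.
\]
Using $f<1$ and $\omega\ge\chi$, we conclude that
\begin{align*}
-T&\le(1+\chi)\beta_i\beta_j-2\psi\chi\le\beta_i\beta_j-p+2v_*\chi+\sigma\rho\\
&=-\cov(b_i,b_j)+\E[xs]+\E[c]+2v_*\chi+\sigma\rho\\
&\le(u_*+\tfrac12)\mu+\chi(\beta_i+\beta_j+4u_*+2v_*)+2\sigma\sqrt{2v_*\psi}+\sigma\rho\le2\epsilon'+\psi\epsilon,
\end{align*}
where we used $\E[xs]\le\chi(\beta_i+\beta_j+4u_*-1)$. \qed

\end{document}
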